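# How Hard Is Maximum Clique Inlier Selection? An Approximation Scheme in Three Dimensions and None in Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** TEASER rejects outliers by selecting a largest set of correspondences whose pairwise distances agree up to a tolerance δ. It computes this set with a general-purpose maximum clique solver. We ask what the geometry of the graph does to the complexity of this step, and answer the question for point clouds whose diameter is polynomially large relative to δ.

In three dimensions, for every ε > 0, a deterministic polynomial-time algorithm returns a set that is consistent at tolerance (1+ε)δ and has at least 1−ε times the size of a maximum clique. It needs no assumption on the outliers or on the shape of the clouds. Both relaxations are necessary: (i) at the exact tolerance, every constant-factor approximation of the size is NP-hard, and (ii) reaching the exact size is NP-hard even if the tolerance may grow by any constant factor.

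The dimension matters as well. In four dimensions our algorithm takes time $\exp(O(\log^2 N))$ on $N$ correspondences. Under the Exponential Time Hypothesis, the exponent 2 cannot be lowered, even if both size and tolerance are relaxed by arbitrary constant factors.

## I. Introduction

*Inlier selection* is the task of extracting a mutually consistent subset from putative correspondences $(a_i,b_i)$ between two point clouds. Since rigid motions preserve distances, two correct correspondences satisfy
$$\big|\,|a_i-a_j|-|b_i-b_j|\,\big|\le\delta, \tag{1}$$
where δ accounts for noise. In TEASER, Yang, Shi, and Carlone [1] obtain this test from their translation and rotation invariant measurements (TRIMs), and keep a maximum clique of the graph it defines. They credit this *max clique inlier selection* (MCIS) with much of the method's tolerance of 99% outliers.

MCIS is the one stage of TEASER without a polynomial-time algorithm. The hardness of maximum clique in general graphs does not explain this, because graphs defined by (1) are very special. There is even reason to expect the problem to be easy. It serves as a proxy for maximum consensus over rigid motions, which is polynomial in fixed dimension [8]. This leads to our question: *can MCIS be solved, or approximated, in polynomial time?*

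**Contribution.** Let Δ be the diameter of the clouds divided by δ.

Our first contribution (Sections V–VI) is an approximation scheme in $\mathbb R^d$ with running time
$$N^{O(1)}\exp\big(O((\log\Delta)^{d-2})\big).$$
For $d=3$ this is polynomial in $N$ and Δ. It rests on a structural fact: a clique can be described with a bounded number of bits per dyadic cube, and the cubes where the description still needs refinement are as sparse as a hypersurface.

Our second contribution (Section VII) shows that in 3D neither the loss in size nor the increase in tolerance can be removed. Unless P = NP, TEASER's pruning step is therefore harder than the consensus problem it stands in for.

Our third contribution (Section VII) is a matching lower bound for $d=4$. Under the Exponential Time Hypothesis, three is the last dimension with a polynomial-time scheme.

## II. Related Work

### A. Inlier Selection

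**Clique-based Methods.** Matching by cliques goes back at least to Bolles and Cain [2]. Enqvist *et al.* [3] treat pairwise constraints as a vertex cover problem. The factor-2 approximation for vertex cover gives no guarantee on clique size once half of the correspondences must be removed. Parra *et al.* [4] solve problem (1) by branch-and-bound. They call it NP-hard because it can be expressed as vertex cover, but they do not give a reduction in the other direction. Later work enumerates maximal cliques [5], uses continuous relaxations [6], or certifies candidates *a posteriori* [7]. We know of no earlier hardness proof or approximation scheme for the graphs (1).

**Related Problems with Guarantees.** Relaxing the tolerance is standard in point pattern matching [9], where a single rigid motion must fit the selected points. Example 2 shows that searching over motions cannot solve MCIS. Sidiropoulos and Wang [10] give bicriteria algorithms for embedding a metric into $\mathbb R^d$ with outliers. There the map is not prescribed, and the quantity approximated is the number of outliers. If all $a_i$ coincide, (1) defines a unit ball graph, for which Bonamy *et al.* [11] give an approximation scheme in 3D. Theorem 8(i) shows that their result does not extend to general correspondences.

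### B. Techniques

We use slab removal and dynamic programming in the manner of Hochbaum and Maass [13] and Arora [14]. Lemma 3 is the affine grid familiar from ε-kernels [15]. Passing from an empty double cone to a projection bound is a classical step in rectifiability theory [16].

Our reductions use gap amplification by graph products [17], complements of subdivided graphs as in [18], and a layout with the volume bound of Kolmogorov and Barzdin [26]. The new ingredients are the multiscale description of cliques, Proposition 6, and the realization of the hard instances by point clouds.

## III. Notations and Preliminaries

**Correspondences.** The dimension $d\ge3$ is fixed, and $|\cdot|$ denotes the Euclidean norm or the cardinality of a set. For $v=(v_a,v_b)$ and $w=(w_a,w_b)$ in $\mathbb R^d\times\mathbb R^d$, put
$$\|v\|=|v_a|+|v_b|,\qquad g(v)=|v_a|-|v_b|,$$
$$B(v,w)=\langle v_a,w_a\rangle-\langle v_b,w_b\rangle,\qquad Q(v)=B(v,v)=g(v)\|v\|.$$
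For a finite set $X$ of correspondences and $Y\subseteq\mathbb R^d$, let $X[Y]=\{p\in X:p_a\in Y\}$. The symmetric convex set $K(X)$ is the convex hull of $X-X$. All inputs are rational.

**Complexity.** The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3SAT with $s$ variables cannot be solved in time $O(2^{cs})$. We use three known facts about graphs with $n$ vertices.

- **(F1)** For some $c_0>1$, it is NP-hard to distinguish cubic graphs with maximum cut at least $c_0y$ from those with maximum cut at most $y$, where $y\ge n/2$ is given [19].
- **(F2)** 3-coloring is NP-hard for planar graphs of maximum degree four [20]. Such graphs can be drawn in polynomial time in a grid of polynomial size, with edges as internally disjoint lattice paths [21].
- **(F3)** Under ETH there are $D_0,c_1>0$ with the following property for every $\zeta>0$. No algorithm running in time $\exp(O(n^{1-\zeta}))$ distinguishes 3-colorable graphs of degree at most $D_0$ from those in which every 3-coloring leaves at least $c_1n$ edges monochromatic.

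Fact (F3) is the standard combination of sparsification [22], PCPs of quasi-linear length [23], and the linear-size gap reductions to bounded-degree 3-coloring [24], [25].

## IV. Inlier Selection with a Pairwise Tolerance

Given a scale $\hat s$, a uniform noise bound β, and a threshold $\bar c$, TEASER retains the edge $(i,j)$ when
$$\left|\frac{|b_i-b_j|}{|a_i-a_j|}-\hat s\right|\le\frac{2\bar c\beta}{|a_i-a_j|}.$$
After the first cloud is multiplied by $\hat s$, this is (1) with $\delta=2\bar c\beta$.

Let $P$ be the set of $N$ correspondences. A *δ-clique* is a subset in which every pair satisfies $|g(p-p')|\le\delta$. Write $\omega(\delta)$ for the largest size of a δ-clique. Let $\Delta\ge2$ be the least number such that both clouds have diameter at most $\Delta\delta$.

**Definition 1 (Approximate Selection).** A *$(\sigma,\rho)$-selection* is a $\sigma\delta$-clique of size at least $\rho\,\omega(\delta)$.

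MCIS asks for a $(1,1)$-selection. From now on we rescale so that $\delta=1$.

One might try to enumerate rigid motions and keep the best consensus set. This fails because thin sets bend at little cost in distance, as is known from the theory of near-isometries [12].

**Example 2 (Cliques Need Not Be Rigid).** Let $\sigma\ge1$, and for $i=1,\dots,N$ put
$$a_i=(200\sigma^2N^3i,\,0,\,0),\qquad b_i=a_i+(0,\,10\sigma i^2,\,0).$$
The inequality $\sqrt{x^2+z^2}-x\le z^2/(2x)$ shows that these correspondences form a 1-clique. For $i<j<k$, the parabola differs at $j$ from its chord between $i$ and $k$ by $10\sigma(j-i)(k-j)>2\sigma$. Hence no affine map fits even three of the correspondences within σ.

## V. The Approximation Scheme: Overview

The algorithm lists a family of candidate subsets of $P$, each with a short description. It then assembles a clique from them by dynamic programming.

### A. Affine Refinement

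Let $\gamma\in(0,1/20]$ be a small constant depending on $d$ and ε, and let $J=\lceil4d/\gamma\rceil^{2d}$.

**Lemma 3 (Canonical Partition).** *A deterministic polynomial-time procedure splits any $R\subseteq P$ into $J$ numbered, possibly empty parts, such that two points in the same part differ by a vector in $\gamma K(R)$.*

The proof is in Appendix A. The parts adapt to the shape of $R$, so they are thin in every direction in which $R$ is thin.

### B. Labeled Trees and Candidate Sets

Let $Y_0$ be a closed axis-parallel cube of side Δ containing the first cloud. Enclose it in a half-open *root cube* whose side $\ell_0$ is the least power of two with $\ell_0\ge4\Delta^2$. Subdivide the root dyadically down to side 1. For a dyadic cube $I$, write $I^+$ for its parent and $3I$ for the closed concentric cube of three times its side. Note that $3I\subseteq3I^+$.

A *labeled tree* $\mathcal T$ is a set of dyadic cubes that contains the root and is closed under taking parents. Each non-root cube carries a label, which is a subset of $\{1,\dots,J\}$. The labels determine sets $R_I\subseteq P$ by $R_{\rm root}=P$ and
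$$R_I=\big(\text{union of the parts of }R_{I^+}\text{ named by the label of }I\big)[3I].$$
A labeled tree and an axis-parallel box $Y$ define the *candidate set*
$$X(Y,\mathcal T)=\{p\in P[Y]:\ p\in R_I\text{ for every }I\in\mathcal T\text{ with }p_a\in3I\}.$$

### C. Pseudocode

Call $p,p'$ *compatible* if $|g(p-p')|\le1+\varepsilon$. Let $M=C(\log\Delta)^{d-2}$, where $C=C(d,\varepsilon)$ is sufficiently large.

> **Algorithm 1: Approximate MCIS**
>
> 1. Let $\mathcal F$ consist of $\emptyset$ and all candidate sets $X(Y,\mathcal T)$ with $|\mathcal T|\le M$. This family contains $P$.
> 2. Process the sets $X\in\mathcal F$ in order of increasing size.
>    - If all pairs in $X$ are compatible, set $\mathrm{sol}(X)=X$.
>    - Otherwise, consider all disjoint proper subsets $X_1,X_2\in\mathcal F$ of $X$ such that every point of $X_1$ is compatible with every point of $X_2$. Let $\mathrm{sol}(X)$ be a largest union $\mathrm{sol}(X_1)\cup\mathrm{sol}(X_2)$.
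> 3. Return $\mathrm{sol}(P)$.

## VI. Performance Guarantees

**Theorem 4 (Approximation Scheme).** *For fixed $d\ge3$ and $\varepsilon\in(0,1)$, Algorithm 1 returns a $(1+\varepsilon,1-\varepsilon)$-selection in time*
$$N^{O(1)}\exp\big(O((\log\Delta)^{d-2})\big).$$
*For $d=3$ the time is $N^{O(1)}\Delta^{O(1)}$, where only the exponent of Δ depends on ε.*

The proof is in Appendix D. It relies on the following two results.

Fix a 1-clique $S$. Label all dyadic cubes from the top down, giving $I$ the parts of $R_{I^+}$ that meet $S[3I]$. By induction, $S[3I]\subseteq R_I$. Call $I$ *unresolved* if $R_I$ contains an incompatible pair. Since $R_I\subseteq R_{I^+}$, the parent of an unresolved cube is unresolved.

**Lemma 5 (Distant Pairs).** *Let γ be sufficiently small, and let $I$ be a non-root cube of side ℓ. Any $p,p'\in R_I$ with $\|p-p'\|\ge\ell/2$ are compatible. Moreover, no cube of side 1 is unresolved.*

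**Proposition 6 (Unresolved Cubes Are Sparse).** *Let γ be sufficiently small, and let $Y$ be a box with sides at most $L$. The number of unresolved cubes $I$ of side ℓ such that $3I$ meets $Y$ is*
$$O\big((1+L/\ell)^{d-1}\big),$$
*with a constant depending only on $d$ and ε.*

The proofs are in Appendices B and C. Each unresolved cube turns out to have a preferred direction. If two distant cubes were aligned along a common preferred direction, their violations would add up to a violation inside $S$.

Proposition 6 explains the role of the dimension. The analysis cuts boxes recursively and discards slabs of relative width $\eta\approx\varepsilon/\log\Delta$. A typical cut meets $O(\eta^{2-d})$ unresolved cubes larger than the slab width. In 3D this is $O(\log\Delta)$, so their labels can be enumerated in polynomial time.

**Remark 7 (Certificates).** The output $\hat S$ proves that $\omega(\delta)\le|\hat S|/(1-\varepsilon)$. A second run, at tolerance $\delta/(1+\varepsilon)$, returns a true δ-clique. Together they give a feasible solution and a bound on its suboptimality, which is the kind of certificate sought in [1].

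## VII. Limits of Approximation

Both theorems below hold even for instances with $\Delta\le N^{O(1)}$. On these instances Algorithm 1 takes time polynomial in $N$ for $d=3$, and time $\exp(O(\log^2N))$ for $d=4$.

**Theorem 8 (Both Relaxations Are Necessary).** *Let $d=3$.*

*(i) For every fixed $\rho>0$, computing a $(1,\rho)$-selection is NP-hard. Under ETH, there is $c>0$ such that no polynomial-time algorithm computes a $(1,N^{-c/\log\log N})$-selection.*

*(ii) For every fixed $\sigma\ge1$, computing a $(\sigma,1)$-selection is NP-hard.*

**Theorem 9 (Four Dimensions).** *Let $d=4$ and assume ETH. For all fixed $\sigma\ge1$ and $\rho,\zeta\in(0,1)$, no algorithm computes a $(\sigma,\rho)$-selection in time $\exp(O((\log N)^{2-\zeta}))$.*

The proofs are in Appendices F and G. They use nearly flat clouds, which we describe by a simpler model.

A *template* is a finite set of *tokens* $t=(x,U,V)\in\mathbb Q^{d-r}\times\mathbb Q^r\times\mathbb Q^r$. For two tokens put
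$$q=\langle U-U',V-V'\rangle,\qquad h(t,t')=\frac{|q|}{|x-x'|}.$$
For $\kappa\ge2$, the template is *κ-bounded* if $|x|,|U|,|V|\le\kappa$ for all tokens and $|x-x'|\ge1/\kappa$ for distinct tokens. Let $\varphi(y)$ be the largest size of a set of tokens with pairwise $h\le y$.

**Lemma 10 (Lifting and Powering).** *From a κ-bounded template with $n$ tokens and an integer $m\ge1$, one can construct $N=n^m$ correspondences in $\mathbb R^d$ with $\Delta\le\kappa^{O(m)}$ such that*
$$\omega(1)\ge\varphi(1-1/\kappa)^m,\qquad \omega(\sigma)\le\varphi(\sigma+1/\kappa)^m\quad\text{for all }\sigma\ge1.$$
*The construction takes time polynomial in its input and output sizes.*

The proof is in Appendix E. It uses the invariance of $h$ under $(x,U,V)\mapsto(\tau^2x,\tau U,\tau V)$ to nest a template inside each of its own tokens.

## VIII. Conclusion

For polynomially bounded Δ, maximum clique inlier selection in 3D becomes tractable when both its size and its tolerance are slightly relaxed. It remains NP-hard if only one of them is relaxed by a constant factor. In 4D, under ETH, even relaxing both does not give polynomial time.

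These are worst-case results, and the exponent of Δ in Algorithm 1 is too large for practical use. We have assumed a given scale and a uniform noise bound. We leave open whether the 3D running time can be made polynomial in $\log\Delta$.

## References

[1] H. Yang, J. Shi, L. Carlone, "TEASER: Fast and certifiable point cloud registration," *IEEE Trans. Robotics*; arXiv:2001.07715.

[2] R. Bolles, R. Cain, "Recognizing and locating partially visible objects: The local-feature-focus method," *Int. J. Robotics Res.*, 1982.

[3] O. Enqvist, K. Josephson, F. Kahl, "Optimal correspondences from pairwise constraints," *ICCV*, 2009.

[4] Á. Parra, T.-J. Chin, F. Neumann, T. Friedrich, M. Katzmann, "A practical maximum clique algorithm for matching with pairwise constraints," arXiv:1902.01534.

[5] X. Zhang *et al.*, "3D registration with maximal cliques," arXiv:2305.10854.

[6] K. Fathian, T. Summers, "CLIPPER+: A fast maximal clique algorithm for robust global registration," arXiv:2402.15464.

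[7] C. Holmes, A. Goudar, T. D. Barfoot, "Following a unique path: A fast certifier applied to outlier-robust pose registration," arXiv:2609.03222.

[8] O. Enqvist, E. Ask, F. Kahl, K. Åström, "Robust fitting for multiple view geometry," *ECCV*, 2012.

[9] V. Choi, N. Goyal, "An efficient approximation algorithm for point pattern matching under noise," arXiv:cs/0506019.

[10] A. Sidiropoulos, Y. Wang, "Metric embeddings with outliers," arXiv:1508.03600.

[11] M. Bonamy *et al.*, "EPTAS and subexponential algorithm for maximum clique on disk and unit ball graphs," *J. ACM*, 2021.

[12] P. Alestalo, D. Trotsenko, J. Väisälä, "Isometric approximation," *Israel J. Math.*, 2001.

[13] D. Hochbaum, W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[14] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, 1998.

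[15] P. Agarwal, S. Har-Peled, K. Varadarajan, "Approximating extent measures of points," *J. ACM*, 2004.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, 1995.

[17] M. Garey, D. Johnson, *Computers and Intractability*, 1979.

[18] M. Middendorf, F. Pfeiffer, "The max clique problem in classes of string-graphs," *Discrete Math.*, 1992.

[19] P. Berman, M. Karpinski, "On some tighter inapproximability results," *ICALP*, 1999.

[20] M. Garey, D. Johnson, L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, 1976.

[21] L. Valiant, "Universality considerations in VLSI circuits," *IEEE Trans. Computers*, 1981.

[22] R. Impagliazzo, R. Paturi, F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[23] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[24] C. Papadimitriou, M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

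[25] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, 1994.

[26] A. Kolmogorov, Ya. Barzdin, "On the realization of networks in three-dimensional space," *Problemy Kibernetiki*, 1967.

## Appendices

### A. Proof of Lemma 3: Canonical Partition

Assume $R\neq\emptyset$, and let $k\le2d$ be its affine dimension. By enumeration, find the first tuple $p_0,\dots,p_k\in R$ spanning a simplex of maximum volume. Each $p\in R$ equals $p_0+\sum_it_i(p_i-p_0)$, and Cramer's rule gives $|t_i|\le1$.

Split $[-1,1]$ into $\lceil4d/\gamma\rceil$ equal intervals, and group the points by the intervals containing their coordinates $t_i$. Two points in one group differ by $\sum_it_i'(p_i-p_0)$ with $\sum_i|t_i'|\le\gamma$. This vector lies in $\gamma K(R)$. ∎

### B. Proof of Lemma 5: Distant Pairs

For $s,s'\in S$ we have
$$|Q(s-s')|\le\|s-s'\|\le2|s_a-s_a'|+1. \tag{2}$$
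By polarization,
$$2B(s_1-s_2,s_3-s_4)=Q(s_1-s_4)+Q(s_2-s_3)-Q(s_1-s_3)-Q(s_2-s_4).$$
Hence, for points of $S$ and with diameters measured in $\|\cdot\|$,
$$|B(s_1-s_2,s_3-s_4)|\le2\operatorname{diam}\{s_1,s_2,s_3,s_4\}. \tag{3}$$
If $I$ has side $\ell\ge1$, then (2) gives $\operatorname{diam}S[3I]\le D\ell$, where $D=7\sqrt d$.

We may ignore cubes with $R_I=\emptyset$. Write $K_I=K(R_I)$. If $I$ is not the root, every $p\in R_I$ shares a part of $R_{I^+}$ with some $s\in S[3I]$, which we call a *twin* of $p$. Lemma 3 gives $p-s\in\gamma K_{I^+}$. Therefore
$$K_I\subseteq K(S[3I])+2\gamma K_{I^+},\qquad K(S[3I])\subseteq K_{I^+}. \tag{4}$$

**Uniform bounds.** Let $C_1=4D$. We claim that for $x,x'\in K_I$, $s\in S[3I]$, and $z\in S$,
$$\|x\|\le C_1\ell,\qquad|B(x,x')|\le C_1\ell,\qquad|B(x,z-s)|\le C_1(\ell+\|z-s\|). \tag{5}$$

At the root, all three left sides are at most $4\Delta^2\le\ell_0$. For any other cube, decompose $x$ and $x'$ by (4). Bound the terms involving only differences of points of $S$ by the diameter estimate and (3). Bound the other terms by (5) for $I^+$. The three left sides are then at most
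$$D\ell+4\gamma C_1\ell,$$
$$2D\ell+(4\gamma+4\gamma^2)\,2C_1\ell,$$
$$2(D\ell+\|z-s\|)+2\gamma C_1(2\ell+\|z-s\|).$$
Since $\gamma\le1/20$, the claim follows by induction.

**Compatibility.** Let $p,p'\in R_I$ have twins $s,s'$, and put $v=p-p'$ and $u=s-s'$. Then $u\in K_{I^+}$ and $v-u\in2\gamma K_{I^+}$. By (5),
$$\|v-u\|\le4\gamma C_1\ell,\qquad|Q(v)-Q(u)|\le9\gamma C_1\ell.$$
Together with (2), this gives $|Q(v)|\le\|v\|+13\gamma C_1\ell$.

If $\|v\|\ge\ell/2$ and $\gamma\le\varepsilon/(26C_1)$, it follows that $|g(v)|\le1+\varepsilon$. When $\ell=1$, the remaining pairs satisfy $|g(v)|\le\|v\|<1/2$, so they are compatible too. ∎

### C. Proof of Proposition 6: Unresolved Cubes Are Sparse

Put $\theta=\varepsilon/(8d)$, and let $\Lambda\ge4/\theta$ be sufficiently large in terms of $d$ and ε. In Steps 1 and 2, implied constants depend only on $d$. We may ignore the root.

For each unresolved cube $I$ of side ℓ, fix an incompatible pair $p,p'\in R_I$ with twins $s,s'$. Put $v=p-p'$ and $u=s-s'$, and call $s_a$ the *anchor* of $I$. Define the set of normalized long secants
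$$W=\left\{\pm\frac{z-s}{|z_a-s_a|}:\ z\in S,\ |z_a-s_a|\ge\Lambda\ell\right\}.$$
Every $w\in W$ has $|w_a|=1$ and $|w_b|\le2$.

**1) Each unresolved cube has a preferred direction.** We claim that there is a unit vector $n_I$ such that
$$w\in W,\quad|w_a-n_I|\le\theta\quad\Longrightarrow\quad B(v,w)>1+\varepsilon/2. \tag{6}$$

Suppose not. Then for every unit vector $n$ there is $w(n)\in W$ with
$$|w(n)_a-n|\le\theta,\qquad B(v,w(n))\le1+\varepsilon/2.$$
We show that secants in so many directions must all agree with one orthogonal map.

Let $w,w'\in W$ have normalizing denominators $r,r'$. By (2) and (3),
$$|B(w,w')|\le\frac{2(3r+3r')}{rr'}\le\mu:=\frac{12}{\Lambda\ell}. \tag{7}$$
Let $F$ and $G$ be the matrices with columns $w(e_i)_a$ and $w(e_i)_b$, where $e_1,\dots,e_d$ is the standard basis. The matrix $F$ is within $\sqrt d\,\theta\le1/2$ of the identity in operator norm. By (7),
$$G^{\mathsf T}G=F^{\mathsf T}F+O(\mu),\qquad G^{\mathsf T}w_b=F^{\mathsf T}w_a+O(\mu)\quad(w\in W).$$
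Thus $A=GF^{-1}$ satisfies $A^{\mathsf T}A=\mathrm{Id}+O(\mu)$ and $A^{\mathsf T}w_b=w_a+O(\mu)$. By polar decomposition, $A=\Omega+O(\mu)$ for an orthogonal matrix Ω. It follows that $w_b=\Omega w_a+O(\mu)$ for every $w\in W$.

Put $f=v_a-\Omega^{\mathsf T}v_b$. Since $\|v\|\le C_1\ell$ by (5),
$$B(v,w)=\langle f,w_a\rangle+O(1/\Lambda)\qquad(w\in W).$$
The triangle inequality gives $|f|\ge|g(v)|>1+\varepsilon$. For $w=w(f/|f|)$ we obtain
$$B(v,w)\ge(1+\varepsilon)(1-\theta)-O(1/\Lambda)\ge1+\tfrac34\varepsilon-O(1/\Lambda).$$
For large Λ this contradicts the choice of $w$, which proves (6).

**2) Distant cubes cannot align with both preferred directions.** Consider unresolved cubes $I_1,I_2$ of side ℓ, and index their data by 1 and 2. Suppose that their anchors are at distance $r\ge\Lambda\ell$. Then $w=(s_2-s_1)/r$ belongs to both $W_1$ and $W_2$.

Since $s_2-s_1'=rw+u_1$ and $s_2'-s_1=rw-u_2$,
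$$2rB(u_1+u_2,w)=Q(s_2-s_1')-Q(s_2'-s_1)-Q(u_1)+Q(u_2).$$
By (2), the right side is at most $2(2r+1+D\ell)+2D\ell$. Hence $B(u_1+u_2,w)\le2+O(1/\Lambda)$.

Moreover, $v_i-u_i\in2\gamma K_{I_i^+}$, so the last bound in (5) gives
$$|B(v_i-u_i,w)|\le2\gamma C_1(2\ell+3r)/r=O(\gamma).$$
For large Λ and small γ, we conclude that $B(v_1,w)+B(v_2,w)<2+\varepsilon$.

By (6), $w_a$ cannot be within θ of both $n_{I_1}$ and $n_{I_2}$. Exchanging the two cubes shows the same for $-w_a$.

**3) Counting.** Fix a finite $\theta/2$-net of the unit sphere. Group the unresolved cubes of side ℓ by a net point $n$ with $|n_I-n|\le\theta/2$.

Take two cubes in one group whose anchors are at least $\Lambda\ell$ apart. Step 2 gives $|w_a-n|>\theta/2$ and $|w_a+n|>\theta/2$. One of these lengths is at least $\sqrt2$, so the component of $w_a$ orthogonal to $n$ has length
$$\tfrac12|w_a-n|\,|w_a+n|\ge\theta/4.$$
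The projections of the two anchors onto $n^\perp$ are therefore at least $\Lambda\ell\theta/4\ge\ell$ apart.

The anchors being counted lie in a set of diameter $O(L+\ell)$. Its projection can be covered by $O((1+L/\ell)^{d-1})$ sets of diameter less than ℓ. Anchors of one group that project into the same set are within $\Lambda\ell$ of each other, so they belong to $O(\Lambda^d)$ cubes. Summing over the sets and the groups proves the proposition. ∎

### D. Proof of Theorem 4: Approximation Scheme

Implied constants may now depend on $d$ and ε.

**1) Feasibility and running time.** By induction, $\mathrm{sol}(X)$ is a $(1+\varepsilon)$-clique contained in $X$.

A labeled tree is specified by listing, for each node, its label and its set of children. This takes $O(1)$ bits per node, so there are $\exp(O(M))$ labeled trees with at most $M$ nodes. There are $O(N^{2d})$ distinct sets $P[Y]$. Hence $\mathcal F$ can be listed and processed in the stated time.

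It remains to bound the size of the output. Let $S$ be a maximum 1-clique, with the labels of Section VI. Let $\mathcal T^*$ consist of the root and all children of unresolved cubes. This is a labeled tree. By Proposition 6 applied to parents, it has $O((1+L/\ell)^{d-1})$ cubes of side ℓ whose triples meet a given box with sides at most $L$.

**2) Cutting boxes.** Put $H=d\lceil\log_{3/2}\Delta\rceil$ and $\eta=\varepsilon/(9H)$. Write $L(Y)$ for the longest side of a box $Y$.

Starting from $Y_0$, split each box with $L=L(Y)>1$ as follows. Choose a hyperplane perpendicular to a longest side, through the middle third of that side. Remove the open slab of width $\eta L$ centered on the hyperplane. The two remaining closed boxes are the children of $Y$. Each cut multiplies one side by at most $2/3$, so the depth is at most $H$.

Say that $Y$ *marks* a cube $I\in\mathcal T^*$ if $I$ has side at least $\eta L$ and $3I$ meets both $Y$ and the hyperplane.

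For a uniformly random position of the hyperplane, each point of $S[Y]$ is removed with probability at most $3\eta$. The triple of a cube of side ℓ is hit with probability at most $9\ell/L$. The expected number of marked cubes of side at most $L$ is thus at most
$$\sum_{\substack{\ell\text{ dyadic}\\ \eta L\le\ell\le L}}O\big((L/\ell)^{d-1}\big)\frac{9\ell}{L}=O(\eta^{2-d}).$$
By Markov's inequality, some position keeps both quantities within three times their expectations. We choose such a position for every box. Then $Y$ marks $O(\eta^{2-d})$ cubes of side at most $L$, and loses at most a fraction $9\eta$ of $S[Y]$. Consequently,
$$\sum_{Z\text{ leaf}}|S[Z]|\ge(1-9\eta)^H|S|\ge(1-\varepsilon)|S|. \tag{8}$$

**3) Each box has a short description.** For a box $Y$ of this decomposition, let $\mathcal T_Y$ consist of the cubes $I\in\mathcal T^*$ such that $3I$ meets $Y$ and at least one of the following holds:

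- (a) $I$ has side at least $L(Y)$;
- (b) $I$ is marked by a proper ancestor of $Y$.

This set contains the root and is closed under taking parents. Condition (a) contributes $O(1)$ cubes per level, and hence $O(\log\Delta)$ in total.

Suppose that a cube of $\mathcal T_Y$ with side less than $L(Y)$ is marked by an ancestor. The hyperplane of that ancestor then lies within $3L(Y)$ of $Y$.

Parallel hyperplanes of two ancestors are at least $L(Y)/3$ apart. Indeed, the earlier hyperplane misses the later box, and the later hyperplane passes through the middle third of a side of length at least $L(Y)$. So only $O(1)$ ancestors contribute such cubes, and
$$|\mathcal T_Y|=O(\log\Delta+\eta^{2-d})\le M$$
when $C$ is large enough. Therefore $X_Y:=X(Y,\mathcal T_Y)$ belongs to $\mathcal F$. It contains $S[Y]$, because $S[3I]\subseteq R_I$ for every $I$.

**4) The candidate sets fit together.** Let $Y_1,Y_2$ be the children of $Y$. Every cube of $\mathcal T_Y$ whose triple meets $Y_i$ belongs to $\mathcal T_{Y_i}$. Hence $X_{Y_1}$ and $X_{Y_2}$ are disjoint subsets of $X_Y$.

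Take $p\in X_{Y_1}$ and $p'\in X_{Y_2}$, and put $r=|p_a-p_a'|_\infty\ge\eta L(Y)$. Let ℓ be the least power of two with $\ell\ge\max(1,r)$, so that $\ell<\ell_0$. Let $I$ be the dyadic cube of side ℓ containing $p_a$, and let $I'$ be the smallest cube of $\mathcal T^*$ containing $I$.

The cube $3I'$ contains $p_a$ and $p_a'$, so $Y$ marks $I'$. Hence $I'$ belongs to both $\mathcal T_{Y_1}$ and $\mathcal T_{Y_2}$, which gives $p,p'\in R_{I'}$. There are two cases.

- If $I'\ne I$, then a child of $I'$ is missing from $\mathcal T^*$, so $I'$ is not unresolved.
- If $I'=I$, then either $\ell=1$ or $\|p-p'\|\ge r>\ell/2$, so Lemma 5 applies.

In both cases $p$ and $p'$ are compatible.

Now let $Z$ be a leaf and $p,p'\in X_Z$. Define $I$ and $I'$ as above with $\ell=1$. Then $I'\in\mathcal T_Z$ by (a), and $3I'$ contains $p_a$ and $p_a'$. The same two cases show that $p$ and $p'$ are compatible.

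**5) The size of the output.** We show by induction from the leaves that
$$|\mathrm{sol}(X_Y)|\ge\sum_{Z\text{ leaf under }Y}|X_Z|.$$
If all pairs in $X_Y$ are compatible, this holds because the sets $X_Z$ are disjoint subsets of $X_Y$. This case includes the leaves.

Otherwise, if both $X_{Y_i}$ are proper subsets of $X_Y$, Algorithm 1 considers this pair by Step 4. If one of them equals $X_Y$, the other is empty, and the induction hypothesis applies directly.

Since $X_{Y_0}\subseteq P$, either $X_{Y_0}=P$ or $|\mathrm{sol}(P)|\ge|\mathrm{sol}(X_{Y_0})|$, as the pair $(X_{Y_0},\emptyset)$ is available. Thus (8) gives $|\mathrm{sol}(P)|\ge(1-\varepsilon)\omega(1)$. ∎

### E. Proof of Lemma 10: Lifting and Powering

Let $\tau=\lceil C_2\kappa^6\rceil$ for a large absolute constant $C_2$. For each word $(t_1,\dots,t_m)$ of tokens $t_j=(x_j,U_j,V_j)$, put
$$\bar x=\sum_{j=1}^m\tau^{2j}x_j,\qquad\bar U=\sum_{j=1}^m\tau^jU_j,\qquad\bar V=\sum_{j=1}^m\tau^jV_j,$$
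and create the correspondence
$$a=(\bar x,\ \bar U+\bar V/2),\qquad b=(\bar x,\ \bar U-\bar V/2).$$
Both clouds have diameter $O(\kappa\tau^{2m})=\kappa^{O(m)}$.

Consider two distinct words. Let $j$ be the last position at which they differ, with tokens $t,t'$ there. The difference $v$ of their correspondences satisfies
$$Q(v)=2\tau^{2j}\big(q+O(\kappa^2/\tau)\big),\qquad\|v\|=2\tau^{2j}\big(|x-x'|+O(\kappa/\tau)\big).$$
Since $|q|\le4\kappa^2$ and $|x-x'|\ge1/\kappa$, the two correspondences are distinct, and
$$\big|\,|g(v)|-h(t,t')\big|=O(\kappa^5/\tau)\le1/\kappa.$$

All words over a set of tokens with pairwise $h\le1-1/\kappa$ therefore form a 1-clique. This gives the lower bound.

For the upper bound, take a σ-clique and fix the letters after position $j$. The letters that then occur at position $j$ have pairwise $h\le\sigma+1/\kappa$, so there are at most $\varphi(\sigma+1/\kappa)$ of them. Multiplying over $j$ proves the claim. ∎

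### F. Proof of Theorem 8(i): Hardness at the Exact Tolerance

**1) The template.** Take a cubic graph on $\{1,\dots,n\}$ and put $\lambda=1/(100n^2)$. We use $x\in\mathbb Q$ and $U,V\in\mathbb Q^2$. There are tokens $T_i$ and $F_i$ for each vertex $i$, and a token $E_{kl}$ for each ordered pair of adjacent vertices.

| Token | $x$ | $U$ | $V$ |
|---|---|---|---|
| $T_i$ | $\xi$ | $(0,\,i)$ | $(\nu,\,0)$ |
| $E_{kl}$ | $1+\xi$ | $(1,\,\lambda^2l)$ | $(1+\nu,\,-4\lambda^2k)$ |
| $F_j$ | $4+\xi$ | $(2,\,0)$ | $(-2+\nu,\,4\lambda j)$ |

Each token has its own corrections $\xi,\nu$, determined by
$$\begin{aligned}
T_i:&\quad \nu-\xi=2\lambda^2i^2, &2\nu+\xi&=-2\lambda i^2,\\
E_{kl}:&\quad \nu-\xi=\lambda^2(1-2k^2)+4\lambda^4kl, &\nu+\xi&=-2\lambda^3l^2-4\lambda^4kl,\\
F_j:&\quad \nu+\xi=\lambda^3(2j^2-1), &2\nu+\xi&=\lambda(2j^2-1).
\end{aligned}$$

All corrections have absolute value at most $0.02$. For pairs of types $TE$, $EF$, and $TF$, the value of $q$ is therefore close to $1$, $-3$, and $-4$, respectively. With these signs, the excess $|q|-|x-x'|$ equals
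$$\begin{aligned}
T_iE_{kl}:&\quad(\nu-\xi)_E-(\nu-\xi)_T+4\lambda^2ik-4\lambda^4kl&&=\lambda^2\big(1-2(i-k)^2\big),\\
E_{kl}F_j:&\quad(\nu+\xi)_E-(\nu+\xi)_F+4\lambda^3jl+4\lambda^4kl&&=\lambda^3\big(1-2(j-l)^2\big),\\
T_iF_j:&\quad(2\nu+\xi)_T-(2\nu+\xi)_F+4\lambda ij&&=\lambda\big(1-2(i-j)^2\big).
\end{aligned}$$

For pairs of the same type, solve for ξ:
$$\xi_T=-\tfrac13(2\lambda+4\lambda^2)i^2,\qquad\xi_F=(2\lambda^3-\lambda)(2j^2-1),$$
$$\xi_E=\lambda^2(k^2-\tfrac12)-\lambda^3l^2-4\lambda^4kl.$$
Distinct tokens of one type thus have $|x-x'|\ge\lambda^3$. They also have $q=0$, except for pairs $E_{kl},E_{k'l'}$ with $k\ne k'$. For those pairs, $|x-x'|\ge\lambda^2$ and $|q|\le4\lambda^4n^2$, so $h\le1/2$.

Finally, replace each $T_i$ and each $F_i$ by three copies, with $x$ shifted by $0$, $\lambda^4$, and $2\lambda^4$. This changes each excess by at most $2\lambda^4$.

The resulting template has $9n$ tokens and is κ-bounded for $\kappa=\lambda^{-4}$. Every pair satisfies $|h-1|\ge\lambda^3/10>1/\kappa$. The *conflicts*, meaning the pairs with $h>1$, are exactly the copies of
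$$T_iF_i,\qquad T_kE_{kl},\qquad E_{kl}F_l.$$

**2) Its value.** Given a vertex set $Z$, select all copies of $T_i$ for $i\in Z$ and all copies of $F_i$ for $i\notin Z$. The tokens $E_{kl}$ that can be added are those with $k\notin Z$ and $l\in Z$. There is one for each edge of the cut.

Conversely, any conflict-free set can be brought to this form without shrinking. If it contains a copy of $T_i$ or $F_i$, add the other copies. If it contains neither, add the three copies of $T_i$ and delete the at most three tokens $E_{il}$. Hence
$$\varphi(1-1/\kappa)=\varphi(1+1/\kappa)=3n+\mathrm{maxcut}.$$

**3) Amplification.** In the two cases of (F1), this value differs by a factor of at least $c_2=(6+c_0)/7>1$. Lemma 10 gives an instance in $\mathbb R^3$ with $N=(9n)^m$ and $\Delta\le N^{O(1)}$, in which the gap for $\omega(1)$ is $c_2^m$. A constant $m$ with $\rho c_2^m>1$ proves NP-hardness.

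For the second claim, start from a 3SAT formula with $s$ variables, so that $n\le s^{O(1)}$. Take $m=\lceil\sqrt s\rceil$. Then $\log N=O(\sqrt s\log s)$, so time polynomial in $N$ is $2^{o(s)}$. Since $\log\log N\ge\frac12\log s$, the gap satisfies
$$c_2^m=N^{\log c_2/\log(9n)}>N^{c/\log\log N}$$
for a small constant $c>0$. A polynomial-time algorithm with this ratio would contradict ETH. ∎

### G. Proof of Theorems 8(ii) and 9: Hardness with an Enlarged Tolerance

We may assume that σ is an integer. A *layout* of a graph in $\mathbb Z^{d-1}$ represents the vertices by disjoint lattice paths, which may be single points. It represents each edge, oriented arbitrarily, by a lattice path joining the paths of its endpoints. The interior points of an edge path belong to no other path.

**1) From a layout to a template.** Let $L=150\sigma+1$, and enlarge the layout by the factor $6L$. Call the lattice points on the enlarged paths *sites*, and let Π be their number.

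On each edge path, consider the first segment, which now has length $6L$. A site on it at distance $z\in[L,5L)$ from the start has *type* $\lfloor z/L\rfloor$. All other sites have type 0.

This divides the sites into connected *zones*. Each vertex has one zone of type 0, which includes the adjoining portions of its edges. Each edge has four zones, of types 1 to 4. From tail to head, an edge passes through the types $0,1,2,3,4,0$.

Two sites at distance less than $L$ lie in the same zone or in consecutive zones. This is clear if they lie on one segment. Otherwise their segments share an endpoint, and both sites are at distance less than $L$ from it. They then both belong to the zone of that endpoint.

At each site $x$, create one token $(x+\frac c4e_1,\ 3\sigma u,\ v)$ for each color $c\in\{0,1,2\}$. The pair $(u,v)$ is given by the table, where ⊕ is addition modulo 3.

| Type | 0 | 1 | 2 | 3 | 4 |
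|---|---|---|---|---|---|
| $u$ | $c$ | $c\oplus1$ | $c\oplus1$ | $3+c$ | $3+c$ |
| $v$ | $c$ | $c\oplus2$ | $3+c$ | $3+c$ | $c$ |

Say that two tokens *match* if they have equal $u$ or equal $v$. Matching tokens have $h=0$. The table shows the following.

- Tokens of equal type, or of types $(1,2)$, $(2,3)$, $(3,4)$, or $(4,0)$, match exactly when their colors agree.
- Tokens of types $(0,1)$ match exactly when their colors differ.

If the layout has coordinates polynomial in the number $n$ of vertices, the template is κ-bounded for some $\kappa=n^{O(1)}$.

**2) Completeness.** Given a proper 3-coloring, give each vertex zone the color of its vertex, and each edge zone the color of the head. At every site, select the token of that color.

Selected tokens at sites less than $L$ apart match. All other pairs have
$$h\le\frac{75\sigma}{L-1/2}\le\frac12.$$
Hence $\varphi(1-1/\kappa)\ge\Pi$.

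**3) Soundness.** Take a set of tokens with pairwise $h\le\sigma+1/\kappa<2\sigma$. Non-matching tokens at equal or adjacent sites have $|q|\ge3\sigma$ and $|x-x'|\le3/2$, so $h\ge2\sigma$. The set therefore has at most one token per site, and its tokens at adjacent sites match.

Suppose that $e$ sites are empty and that the graph has degree at most $D'$. A zone with no empty site has a single color. Color each vertex by its zone when possible, and arbitrarily otherwise.

An edge is properly colored if none of its six zones contains an empty site. At most $D'e$ edges fail this condition. Thus, if every coloring leaves at least $k$ edges monochromatic,
$$\varphi(\sigma+1/\kappa)\le\Pi-k/D'. \tag{9}$$

**4) Three dimensions.** Apply the construction to the planar layouts of (F2), and apply Lemma 10 with $m=1$. This gives an instance in $\mathbb R^3$ with $\Delta\le N^{O(1)}$.

A 3-colorable graph gives $\omega(1)\ge\Pi$. Any other graph gives $\omega(\sigma)<\Pi$ by (9). The size of a $(\sigma,1)$-selection distinguishes the two cases, which proves Theorem 8(ii).

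**5) Four dimensions.** Take a graph from (F3). We first lay it out in $\mathbb Z^3$ with total length $O(n^{3/2})$.

Name the vertices by distinct pairs $(i,j)$ with $1\le i,j\le\lceil\sqrt n\rceil$. Assign each edge $(i,j)\to(i',j')$ to a layer $y\ge0$, so that edges in one layer have distinct values of $j$ and distinct values of $i'$. Each edge must avoid $O(\sqrt n)$ others, so a greedy assignment uses $O(\sqrt n)$ layers.

Represent vertex $(i,j)$ by the vertical column above $(2i,2j)$, spanning the heights $2y$ and $2y+1$ of all layers. Route an edge in layer $y$ along
$$\begin{aligned}
(2i,2j,2y)&\to(2i,2j+1,2y)\to(2i'+1,2j+1,2y)\\
&\to(2i'+1,2j+1,2y+1)\to(2i'+1,2j',2y+1)\to(2i',2j',2y+1).
\end{aligned}$$
Its interior points at height $2y$ have second coordinate $2j+1$. Those at height $2y+1$ have first coordinate $2i'+1$. They therefore avoid all columns and all other edge paths.

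This layout gives $\Pi=O(n^{3/2})$. In the negative case of (F3), inequality (9) yields
$$\varphi(\sigma+1/\kappa)\le(1-c_3/\sqrt n)\,\Pi$$
for a constant $c_3>0$.

Apply Lemma 10 with $m=O(\sqrt n)$ chosen so that $(1-c_3/\sqrt n)^m<\rho$. The positive case gives $\omega(1)\ge\Pi^m$, and the negative case gives $\omega(\sigma)<\rho\,\Pi^m$. A $(\sigma,\rho)$-selection distinguishes them.

The instance lies in $\mathbb R^4$ and has
$$N=(3\Pi)^m,\qquad\Delta\le N^{O(1)},\qquad\log N=O(\sqrt n\log n).$$
An algorithm with running time $\exp(O((\log N)^{2-\zeta}))$ would thus solve the problem in (F3) in time $\exp(O(n^{1-\zeta/3}))$, including the construction. This contradicts ETH and proves Theorem 9. ∎
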